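\documentclass{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\INIT}{\mathrm{INIT}}

\begin{document}

\title{A short proof of the Markov chain correspondence for non-blocking hybrid systems with open guards}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
A hybrid system with non-linear mode dynamics can be approximated by a Markov chain in which mode transitions occur at random times. For $C^1$ vector fields, open guards, an open box of initial values and one transition per unit of time, Gyori, Liu, Paul, Ramanathan and Thiagarajan showed that all trajectories satisfy a bounded linear time temporal logic (BLTL) formula over the modes iff the chain satisfies it with probability $1$. We give a short proof of this theorem. It rests on one observation: a step of the construction preserves the property that every non-empty open set of reachable values has positive probability. We make explicit two conditions that are tacit in the original, namely that the distributions are normalized and that the chain does not block. The theorem fails if either is dropped. For a non-blocking refinement of the chain that we specify, the same argument handles quantitative formulas on robust trajectories.

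\keywords{hybrid systems, Markov chains, temporal logic}
\end{abstract}

\section{Introduction}

Many biological processes switch between several regimes, each described by non-linear ordinary differential equations (ODEs). Hybrid automata express such behavior directly, but their trajectories can seldom be computed exactly. Gyori, Liu, Paul, Ramanathan and Thiagarajan~\cite{GLPRT} therefore associate with a hybrid automaton $H$ a Markov chain $M$, in which a mode transition is weighted by the amount of time for which its guard holds. Their main result \cite[Theorem~2]{GLPRT} concerns BLTL formulas $\psi$ over the modes. It states that every trajectory of $H$ satisfies $\psi$ iff $M$ satisfies $\psi$ with probability $1$. This is the basis of their statistical model checking method.

We prove this theorem in the same setting: (i) the vector fields are $C^1$; (ii) the guards are open and the initial values form a bounded open box; (iii) the system is observed at integer times, with one transition, possibly a self-loop, between consecutive observations. As in~\cite{GLPRT}, the construction must also produce an actual Markov chain. This requires that (iv) the distributions it propagates are normalized, and some transition is almost surely available at each step. Condition (iv) is tacit in~\cite{GLPRT}, and we show that neither half of it can be dropped.

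The original proof first analyzes the sets of values attached to the states of $M$, using Lipschitz volume estimates. It then introduces a compatibility relation between paths of $M$ and trajectories of $H$. Three inductions follow: one over formulas, one that builds a trajectory backwards from a path, and one that builds a path forwards from a trajectory. The last of these passes, without an argument, from a set of positive volume to a transition of positive probability.

Our proof concentrates on that last step. We carry along a single invariant: the set of values at a state is open, and its distribution gives positive mass to each non-empty open subset. To show that a transition preserves the invariant, we restrict two integrals to a small box of times and values (Lemma~\ref{lem:step}). One induction then identifies $M$ with the tree of transition sequences that $H$ can execute, with a positive probability on every edge. The theorem follows at once. No compatibility relation, induction over formulas or Lipschitz estimate is needed.

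We then apply the same lemma to quantitative atomic propositions, and close with two small examples concerning (iv). The sampling algorithms and the experiments of~\cite{GLPRT} are not revisited.

\subsection{Related work}

The model, the chain and the correspondence results are due to~\cite{GLPRT}, as is the observation that the reachable sets are open. The later account by Liu, Gyori and Thiagarajan~\cite{LGT} also proceeds by matching paths with trajectories. We know of no other proof of the theorem.

The principle behind our lemma is classical. If a system depends continuously on random inputs of full support, then it enters every reachable open set with positive probability. Meyn and Tweedie use this for non-linear state space models \cite[Chapter~7]{MT}. Bena\"im, Le Borgne, Malrieu and Zitt prove a support theorem of this kind for randomly switched vector fields \cite[Theorem~3.4]{BLMZ}. For timed automata, probabilistic and topological notions of satisfaction are related in~\cite{STA}. We use none of these results. Our contribution is to see that a one-step form of the principle, applied directly to the formulas defining $M$, proves the whole correspondence.

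\section{Hybrid automata}

We recall the model of~\cite{GLPRT}. There are $n$ real variables $x_1,\dots,x_n$. A \emph{guard} is built by conjunction and disjunction from strict inequalities $a<x_i$ and $x_i<b$ with rational $a,b$. We identify a guard with the open subset of $\R^n$ that it defines. Lebesgue measure in any dimension is written $\mu$.

\begin{definition}
A hybrid automaton $H$ consists of
\begin{itemize}
\item a finite set $Q$ of modes, with an initial mode $q_{in}$;
\item a $C^1$ vector field $F_q:\R^n\to\R^n$ for each $q\in Q$;
\item a finite set of transitions $e=(q,g,q')$, with $q,q'\in Q$ and $g$ a guard;
\item a non-empty bounded open box $\INIT\subseteq\R^n$ of initial values.
\end{itemize}
\end{definition}

\subsection{Trajectories}

We need one standard fact about ODEs \cite[Theorem~6.1]{Teschl}. The maximal solutions of $dx/dt=F_q(x)$ form a $C^1$ local flow $(t,v)\mapsto\Phi_{q,t}(v)$ on an open subset of $\R\times\R^n$. In particular $\Phi_{q,t}$ is a diffeomorphism between open subsets of $\R^n$, with inverse $\Phi_{q,-t}$.

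Suppose the system starts a unit interval at the value $v$ and takes the transition $e=(q,g,q')$ at time $t$. It then finishes the interval at
\[
S_e(t,v)=\Phi_{q',1-t}(\Phi_{q,t}(v)).
\]
We take the domain $D_e$ of $S_e$ to be the set of $(t,v)\in(0,1)\times\R^n$ for which this expression exists and $\Phi_{q,t}(v)\in g$. (In~\cite{GLPRT} the flows are taken to exist everywhere, so that only the guard matters.) Since $g$ is open, the fact above gives:
\begin{description}
\item[(F1)] $D_e$ is open and $S_e$ is continuous on it.
\item[(F2)] For each $t$, the partial map $S_{e,t}=S_e(t,\cdot)$ is a homeomorphism between open subsets of $\R^n$.
\end{description}
These are the only properties of the dynamics used in the main proof.

A \emph{path} is a sequence $\rho=e_1\ldots e_k$ of transitions $e_i=(q_{i-1},g_i,q_i)$ with $q_0=q_{in}$. Its \emph{mode word} is $q_0\ldots q_k$, and the empty path is $\varepsilon$. A \emph{trajectory following $\rho$} is a sequence $(q_0,v_0)\ldots(q_k,v_k)$ such that $v_0\in\INIT$ and, for $1\le i\le k$, there is a $t_i$ with $(t_i,v_{i-1})\in D_{e_i}$ and $v_i=S_{e_i}(t_i,v_{i-1})$.

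Let $X_\rho$ be the set of final values of the trajectories following $\rho$. We call $\rho$ \emph{feasible} if $X_\rho\neq\emptyset$. For $X\subseteq\R^n$ put
\[
X^e=\{S_e(t,v)\mid (t,v)\in D_e,\ v\in X\}=\bigcup_{t\in(0,1)}S_{e,t}(X).
\]
A trajectory following $\rho e$ is a trajectory following $\rho$ together with one more step. Hence
\begin{equation}\label{eq:reach}
X_\varepsilon=\INIT,\qquad X_{\rho e}=(X_\rho)^e .
\end{equation}

\section{The Markov chain approximation}\label{sec:chain}

The chain $M$ of~\cite{GLPRT} is a tree. Its states are triples $(\rho,X,P)$, where $\rho$ is a path, $X\subseteq\R^n$, and $P$ is a Borel probability distribution on $X$. The root is $(\varepsilon,\INIT,P_{\INIT})$ with $P_{\INIT}$ uniform.

Let $(\rho,X,P)$ be a state, let $q$ be the last mode of $\rho$, and let $E_q$ be the set of transitions leaving $q$. For $e\in E_q$ write
\[
\T_e(v)=\{t\mid (t,v)\in D_e\},\qquad
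\Lambda_q(v)=\sum_{f\in E_q}\mu(\T_f(v)).
\]
The transition $e$ is weighted by the measure of $\T_e(v)$, and its switching time is uniform in $\T_e(v)$. Accordingly, for Borel sets $Y$, define
\begin{align}
p_e&=\int_X\frac{\mu(\T_e(v))}{\Lambda_q(v)}\,dP(v),\label{eq:p}\\
\nu_e(Y)&=\int_X\frac{\mu(\{t\in\T_e(v)\mid S_e(t,v)\in Y\})}{\mu(\T_e(v))}\,dP(v).\label{eq:nu}
\end{align}
We read $0/0$ as $0$. The integrands are measurable by Tonelli's theorem, and $\nu_e$ is a measure on $X^e$ of mass at most $1$. If $\mu(X^e)>0$, the state receives an edge of probability $p_e$ to the child
\[
(\rho e,\,X^e,\,P^e),\qquad P^e=\nu_e/\nu_e(X^e).
\]
Otherwise it has no child for $e$. We will see that this division is legitimate.

Formulas \eqref{eq:p} and \eqref{eq:nu} are equations (4) and (3) of~\cite{GLPRT}. There $\nu_e$ itself is treated as a probability distribution. Whenever it is one, our normalization changes nothing. We also record transitions in $\rho$, rather than just modes, so that two guards between the same modes give distinct children.

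Call a pair $(X,P)$ \emph{full} if $X$ is a non-empty open set and $P$ is a probability distribution on $X$ with $P(V)>0$ for every non-empty open $V\subseteq X$.

\begin{lemma}\label{lem:step}
Suppose $(X,P)$ is full, $e\in E_q$ and $X^e\neq\emptyset$. Then $p_e>0$, the distribution $P^e$ is defined, and $(X^e,P^e)$ is full.
\end{lemma}

\begin{proof}
By (F2), $X^e$ is a union of open sets, so it is open. Let $U\subseteq X^e$ be non-empty and open. The set
\[
\{(t,v)\in D_e\mid v\in X,\ S_e(t,v)\in U\}
\]
is non-empty by the definition of $X^e$, and open by (F1). So it contains a non-empty open box $I\times V$. For $v\in V$ and $Y=U$, the numerators in \eqref{eq:p} and \eqref{eq:nu} are at least $\mu(I)$, while the denominators are at most $|E_q|$ and $1$ respectively. Therefore
\[
p_e\ \ge\ \frac{\mu(I)\,P(V)}{|E_q|}\ >\ 0,
\qquad
\nu_e(U)\ \ge\ \mu(I)\,P(V)\ >\ 0 .
\]
The case $U=X^e$ shows that $P^e$ is defined, and the general case shows that $(X^e,P^e)$ is full. \qed
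\end{proof}

The lemma determines the shape of $M$.

\begin{theorem}\label{thm:tree}
\begin{enumerate}
\item $M$ has exactly one state $(\rho,X,P)$ for each feasible path $\rho$, and no other states. In this state $X=X_\rho$ and $(X,P)$ is full.
\item Every edge of $M$ has positive probability.
\item If $\rho$ ends in $q$, the probabilities of the edges leaving $(\rho,X,P)$ add up to $P(\{v\in X\mid\Lambda_q(v)>0\})$.
\end{enumerate}
\end{theorem}

\begin{proof}
We use induction on the length of $\rho$, noting that prefixes of feasible paths are feasible. The root is as in the first part. Suppose $(\rho,X,P)$ is too, and let $e\in E_q$. By \eqref{eq:reach}, $X^e=X_{\rho e}$.

If $\rho e$ is feasible, Lemma~\ref{lem:step} applies. The set $X^e$ is non-empty and open, so $\mu(X^e)>0$ and the child exists. Its pair is full and $p_e>0$. If $\rho e$ is not feasible, then $X^e=\emptyset$. So there is no child, $\T_e(v)=\emptyset$ for all $v\in X$, and $p_e=0$.

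This proves the first two parts, and shows that the outgoing edges have total probability $\sum_{e\in E_q}p_e$. Summing \eqref{eq:p} over $e$ gives the third part. \qed
\end{proof}

\section{Relating the behaviors of $H$ and $M$}\label{sec:main}

Fix a time horizon $K\ge1$, a finite set $AP$ of atomic propositions and a labeling $Kr:Q\to2^{AP}$. The BLTL formulas are generated by
\[
\psi::=\mathit{true}\mid\mathit{false}\mid A\mid\neg\psi\mid\psi\vee\psi\mid\psi\,\mathbf U^{\le\ell}\psi ,
\]
where $A\in AP$ and $\ell$ is a positive integer. They are evaluated at the positions $j$ of a mode word $q_0\ldots q_K$. The proposition $A$ holds at $j$ iff $A\in Kr(q_j)$, and the Boolean connectives have their usual meaning. The formula $\psi\,\mathbf U^{\le\ell}\psi'$ holds at $j$ iff, for some $i$ with $j\le i\le\min(j+\ell,K)$, $\psi'$ holds at $i$ and $\psi$ holds at $j,\dots,i-1$. A word \emph{satisfies} $\psi$ if $\psi$ holds at position $0$. Both semantics of~\cite{GLPRT} apply these clauses to a mode word.

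\paragraph{The trajectory semantics.}
We write $H\models\psi$ if the mode word of every trajectory with $K$ steps satisfies $\psi$.

\paragraph{The Markov chain semantics.}
For a state $(\rho,X,P)$ at depth $K$, let $\Pr(\rho)$ be the product of the probabilities on the branch leading to it. Let $\Pr(\psi)$ be the sum of $\Pr(\rho)$ over those states at depth $K$ whose mode word satisfies $\psi$. We write $M\models\psi$ if $\Pr(\psi)=1$.

\medskip
We call $M$ \emph{non-blocking} if, at each state $(\rho,X,P)$ of depth less than $K$, the denominator $\Lambda_q$ of \eqref{eq:p} is positive $P$-almost everywhere. By Theorem~\ref{thm:tree}(3), this says exactly that the outgoing probabilities add up to $1$. In other words, $M$ is a Markov chain up to the horizon, as it is taken to be throughout~\cite{GLPRT}. The condition holds, for instance, if every trajectory with fewer than $K$ steps can be extended, because a non-empty $\T_e(v)$ is open and so has positive measure.

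\subsection{The correspondence result}

\begin{theorem}\label{thm:main}
Let $\psi$ be a BLTL formula over the modes. Then $H\models\psi$ iff $\Pr(\neg\psi)=0$. Consequently, if $M$ is non-blocking, then
\[
H\models\psi\quad\text{iff}\quad M\models\psi .
\]
\end{theorem}

\begin{proof}
Let $B$ be the set of feasible paths with $K$ transitions whose mode word violates $\psi$. By definition, $H\models\psi$ iff $B=\emptyset$. By Theorem~\ref{thm:tree}, $\Pr(\neg\psi)=\sum_{\rho\in B}\Pr(\rho)$ and every term is positive. So $B=\emptyset$ iff $\Pr(\neg\psi)=0$. If $M$ is non-blocking, then $\Pr(\psi)+\Pr(\neg\psi)=1$, which gives the second claim. \qed
\end{proof}

\begin{remark}
The hypothesis of the second claim is the weakest possible. Suppose it fails. By Theorem~\ref{thm:tree}, mass is then lost before depth $K$ at a state of positive probability, and no state creates mass. Hence $\Pr(\mathit{true})<1$, although $H\models\mathit{true}$.
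\end{remark}

\section{Quantitative specifications}

The proof of the main theorem is complete. We now show that it also yields the extension in \cite[Section~6]{GLPRT}, which allows finitely many atomic propositions $\langle x_i<c\rangle$ and $\langle x_i>c\rangle$.

The constants $c$ cut each coordinate axis into points and open intervals. Products of these pieces are called \emph{cells}. They partition $\R^n$, and each quantitative proposition is constant on each cell. The union $N$ of the cells that are not open consists of finitely many hyperplanes, so $\mu(N)=0$.

\subsection{The two semantics}

On a trajectory, a quantitative proposition is evaluated at the current value. Whether a trajectory $\tau$ with $K$ steps satisfies $\psi$ thus depends only on its word of (mode, cell) pairs. Let $[\tau]$ be the set of trajectories with the same word, and $[\tau](j)$ the set of their values at time $j$. Following~\cite{GLPRT}, $\tau$ is \emph{robust} if $\mu([\tau](j))>0$ for $0\le j\le K$. We write $H\models_R\psi$ if all robust trajectories satisfy $\psi$.

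The chain $M_{qt}$ refines the states of $M$ by cells. Its transition probabilities are not written out in the arXiv text of~\cite{GLPRT}, and our result concerns the following choice. Replace each transition $e$ by the \emph{refined transitions} $(e,h)$, one for each open cell $h$. Here $S_{(e,h)}$ is the restriction of $S_e$ to
\[
D_{(e,h)}=\{(t,v)\in D_e\mid S_e(t,v)\in h\}.
\]
Since $h$ is open, (F1) and (F2) still hold. An auxiliary root has one child for each open cell $h$ meeting $\INIT$. This child has probability $P_{\INIT}(h)$, represents time $0$ in mode $q_{in}$, and carries the uniform distribution on $\INIT\cap h$. Below it we apply the construction of Section~\ref{sec:chain} to the refined transitions.

Each branch determines a word of (mode, cell) pairs, on which formulas are evaluated. The relation $M_{qt}\models\psi$ and the non-blocking property are defined as before, with depth counted from the children of the root.

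\subsection{The correspondence result}

The next criterion is stated in~\cite{GLPRT}. We prove it by holding the switching times fixed.

\begin{lemma}\label{lem:robust}
A trajectory $\tau=(q_0,v_0)\ldots(q_K,v_K)$ is robust iff no $v_j$ lies in $N$.
\end{lemma}

\begin{proof}
If $v_j\in N$, then $[\tau](j)\subseteq N$ is a null set. Otherwise $v_0$ lies in an open cell $h_0$, and $\tau$ follows refined transitions $f_1,\dots,f_K$ at some times $t_1,\dots,t_K$. Put $G_j=S_{f_j,t_j}\circ\dots\circ S_{f_1,t_1}$, with $G_0$ the identity. Let $W$ be the set of points of $\INIT\cap h_0$ at which $G_K$ is defined. Each $w\in W$ starts a trajectory in $[\tau]$ with values $G_j(w)$. By (F2), $W$ is open and $G_j(W)\subseteq[\tau](j)$ is an open neighborhood of $v_j$. This applies to every member of $[\tau]$, so $[\tau](j)$ is open. Being non-empty, it has positive measure. \qed
\end{proof}

\begin{theorem}
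If the chain $M_{qt}$ defined above is non-blocking, then $H\models_R\psi$ iff $M_{qt}\models\psi$.
\end{theorem}

\begin{proof}
The children of the root carry full pairs, and their probabilities are positive and add up to $1$. The proof of Theorem~\ref{thm:tree} needs only a full initial pair and finitely many transitions satisfying (F1) and (F2), so it applies below each child. Thus all branches of depth $K$ have positive probability, and their words are exactly the words of the $K$-step trajectories that avoid $N$. By Lemma~\ref{lem:robust}, these are the robust trajectories. Hence $H\models_R\psi$ iff $\Pr(\neg\psi)=0$ in $M_{qt}$. As $M_{qt}$ is non-blocking, this is equivalent to $\Pr(\psi)=1$. \qed
\end{proof}

\begin{remark}
Like $M$, the chain $M_{qt}$ is non-blocking if every trajectory of $H$ with fewer than $K$ steps can be extended. To see this, suppose $P$ vanishes on Lebesgue null sets, and let $Z$ be a Borel null set. Each $S_{e,t}^{-1}(Z)$ is null, because $S_{e,t}$ is a $C^1$ diffeomorphism. By Tonelli's theorem,
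\[
\mu(\{t\in\T_e(v)\mid S_e(t,v)\in Z\})=0\quad\text{for $P$-almost every }v .
\]
By \eqref{eq:nu} and induction, all distributions in $M_{qt}$ therefore vanish on null sets. Taking $Z=N$ shows that refinement leaves $\Lambda_q$ unchanged $P$-almost everywhere, so it remains positive.
\end{remark}

\section{Examples}

Two one-dimensional automata illustrate the two halves of condition (iv). Both have modes $a=q_{in}$ and $b$, zero vector fields, and $\INIT=(0,2)$. We use the transitions
\[
e_1=(a,\ 0<x<1,\ b),\quad e_2=(a,\ 0<x<2,\ a),\quad e_3=(b,\ 0<x<2,\ b).
\]

\paragraph{Normalization.}
With all three transitions, every trajectory can be extended. At the root, $p_{e_1}=1/4$ and $p_{e_2}=3/4$. The measure $\nu_{e_2}$ equals $P_{\INIT}$, but $\nu_{e_1}$ has mass $1/2$. If $\nu_{e_1}$ were used in place of $P^{e_1}$, then for $K=2$ we would get
\[
\Pr(\mathit{true})=\tfrac34\cdot1+\tfrac14\cdot\tfrac12=\tfrac78 .
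\]

\paragraph{Blocking.}
Now delete $e_2$. No transition is available from the initial values in $[1,2)$. Even with normalized distributions, $\Pr(\mathit{true})=1/2$ for every $K\ge1$. The first claim of Theorem~\ref{thm:main} still applies to this automaton.

\section{Conclusion}

We have derived the correspondence between a hybrid automaton with open guards and its non-blocking Markov chain from a single invariant, checked on a single box. The invariant shows that the chain gives positive probability to exactly those transition sequences that the automaton can execute. The syntax of BLTL plays no part, so Theorem~\ref{thm:main} holds for any property of mode words of length $K+1$. The dynamics enters the main proof only through (F1) and (F2). To carry the theorem over to other step maps, such as those involving resets, it therefore suffices to check these two conditions.

\end{document}
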